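# The Critical Temperature of Action Value Based Reinforcement Learning for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth action selection must be for Sarsa(λ) and Monte Carlo control to converge in partially observable Markov decision processes. Suppose that episodes last at most $H$ steps, returns lie in $[0,1]$, and actions are drawn from a Gibbs distribution with temperature $\tau$. We show that the critical temperature has order $\sqrt H$. If $\tau\ge\sqrt H$, Monte Carlo control converges with probability 1 on every POMDP. So does discounted Sarsa(λ) if $\tau\ge\sqrt H/(1-\gamma)^2$. If instead $H\ge C(1+\tau^2)$, there is one finite POMDP on which, for every $\lambda$ and $\gamma$ in $[0,1]$, Sarsa(λ) oscillates forever with probability 1. This answers a question of Perkins. In the same regime, approximating the action values that Sarsa(λ) seeks is PPAD-hard, and for $\tau\ge1$ it takes any learner $\exp(\Omega(H/\tau^2))$ episodes. For Monte Carlo control and for each fixed $\gamma<1$, we match this exponent up to a constant factor.

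## 1 Introduction

In a partially observable Markov decision process (POMDP), the action values an agent learns depend on its behavior, and its behavior depends on those values. Learning can stop only where the two agree. Following Pendrith and McGarity [10], we call such a point a learning equilibrium. Perkins [11] constructed a POMDP on which ε-greedy Sarsa(λ) has no equilibrium for any $\lambda$, strengthening an example of Gordon [6]. His argument depends on the discontinuity of ε-greedy selection, and he asked whether a counterexample exists for a smooth rule such as Gibbs selection.

Later results were encouraging. Perkins and Pendrith [12] showed that continuous rules do have equilibria. Perkins and Precup [13], Melo et al. [7] and Zou et al. [21] proved convergence, allowing linear features, when the rule has a small enough Lipschitz constant. Their thresholds depend on the problem, through quantities such as its mixing rate and its least frequently visited features. For larger constants, Zhang et al. [20] obtained convergence to a bounded region. These results do not say how much smoothness is needed, or whether a better algorithm could reach the equilibrium when Sarsa does not.

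We answer both questions for tabular policies. The answers are governed by the ratio $H/\tau^2$. At temperature $\tau$, each action reveals about $1/\tau^2$ units of information about the agent's table. When a whole episode reveals little, learning is a contraction, however many states there are and however rarely they occur. When an episode reveals a sufficiently large constant amount, the hidden state can read the table and compute with it. Finding an equilibrium is then as hard as solving a general-sum game.

## 2 Partially Observable Markov Decision Processes

We use the episodic framework of [11]. An episode produces a trajectory $o_0,a_0,r_0,\ldots,o_m$. The state and observation sets are arbitrary. We say that the POMDP has *horizon* $H$ if always $m\le H$. The discount rate is $\gamma\in[0,1]$. Rewards are nonnegative and are scaled so that $\sum_{j\ge t}\gamma^{j-t}r_j\le1$ for every $t$.

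A fixed function maps histories to finitely many *partitions*, each with at most $A_{max}$ actions. This covers reactive policies, history windows and finite-state memories. Let $\rho_t$ be the partition at step $t$, and let $e_t=(\rho_t,a_t)$. Let $\mathcal E$ be the set of pairs that occur with positive probability under uniformly random actions. A table $Q\in\mathbb R^{\mathcal E}$ determines the *Gibbs policy*

$$\pi_Q(a\mid\rho)=\frac{\exp(Q(\rho,a)/\tau)}{\sum_{a'}\exp(Q(\rho,a')/\tau)}.$$

We write $E_Q$ for expectation under this policy, $n_e$ for the number of visits to $e$ in an episode, and $N_Q(e)=E_Q\{n_e\}>0$. Note that $\sum_e n_e\le H$.

## 3 Action Value and Learning Equilibria

For $\lambda\in[0,1]$, the target of Sarsa(λ) at step $t$ is

$$G_t(Q)=r_t+\gamma\big[(1-\lambda)Q(e_{t+1})+\lambda G_{t+1}(Q)\big],$$

where terms beyond the end of the episode are zero. Equivalently,

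$$G_t(Q)=\sum_{j\ge0}(\gamma\lambda)^jr_{t+j}+\sum_{j\ge1}c_jQ(e_{t+j}),\qquad c_j=(1-\lambda)\gamma^j\lambda^{j-1}.$$

The case $\lambda=1$ is Monte Carlo control. The average target over visits to $e$ is

$$TQ(e)=\frac1{N_Q(e)}E_Q\Big\{\sum_{t:\,e_t=e}G_t(Q)\Big\}.$$

We call $Q$ an *equilibrium* if $TQ=Q$, and an *ε-equilibrium* if $\|TQ-Q\|_\infty\le\varepsilon$. This is the fixed point condition of [11, Appendix B] for accumulating traces.

Let $\kappa=\sum_{j\ge1}c_j$. Then $\kappa\le\gamma$, and $\kappa=0$ when $\lambda=1$. If $\kappa<1$, set $B=1/(1-\kappa)$. The box $[0,B]^{\mathcal E}$ contains every equilibrium, and tables in it have targets in $[0,B]$. Since $T$ is continuous, Brouwer's theorem supplies an equilibrium, as in [12]. Let $\nu>0$ be the minimum of $N_Q(e)$ over all $e$ and all $Q$ in the box. Then $|\mathcal E|\le H/\nu$.

Perkins's own action values fit this framework. Suppose the agent draws an action at the first occurrence of each partition, repeats it at later occurrences, and discounts rewards from the start of the episode. Absorb the repetitions and the discounting into the environment. The result is the case $\gamma=\lambda=1$, with $H$ at most the number of partitions.

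## 4 Learning Algorithm and Analysis

Algorithm 1 is Sarsa(λ) with accumulating traces and with the updates applied at the end of each episode [17].

**Algorithm 1** Gibbs Sarsa(λ)

Given $Q_0$ and learning rates $\alpha_n\in(0,1/H]$, repeat for $n=0,1,\ldots$

1. Follow $\pi_{Q_n}$ for one episode.
2. For each $e$, set $Q_{n+1}(e)=Q_n(e)+\alpha_n\sum_{t:\,e_t=e}\big(G_t(Q_n)-Q_n(e)\big)$.

The expected update is $\alpha_nh(Q_n)$, where $h(Q)(e)=N_Q(e)(TQ(e)-Q(e))$. Throughout this section we assume $\kappa<1$.

The main step is a contraction estimate in the norm $\|v\|_Q^2=\sum_eN_Q(e)v(e)^2$. The weights vary with $Q$, but the proof never needs to bound the ratio of two sets of weights.

**Lemma 1** *For all $Q,Q'\in[0,B]^{\mathcal E}$,*

$$\|TQ-TQ'\|_Q\le\Big(\kappa+\frac{B\sqrt H}{2\tau}\exp\frac{B}{2\tau}\Big)\|Q-Q'\|_Q .$$

Proof: Let $\Delta=Q-Q'$. Let $S(e)$ be the average of $G_t(Q')$ over visits to $e$ under the policy $\pi_Q$. Two applications of Jensen's inequality give

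$$\|TQ-S\|_Q^2\le E_Q\sum_t\Big(\sum_jc_j\Delta(e_{t+j})\Big)^2\le\kappa\,E_Q\sum_t\sum_jc_j\Delta(e_{t+j})^2\le\kappa^2\|\Delta\|_Q^2 .$$

It remains to bound $S-TQ'$, the effect of changing the policy. Let

$$\ell=\prod_t\frac{\pi_{Q'}(a_t\mid\rho_t)}{\pi_Q(a_t\mid\rho_t)}$$

be the likelihood ratio of the trajectory. Let $\mu_e$ be the law of a random visit to $e$ under $\pi_Q$. That is, take the product of the trajectory law with counting measure on times, restrict it to $e_t=e$, and divide by $N=N_Q(e)$. Define $\mu'_e$ and $N'$ likewise for $Q'$. Then $d\mu'_e/d\mu_e=\ell N/N'$ and $N'=E_Q\{n_e\ell\}$. Since $N\ln(N'/N)\le N'-N$,

$$N\,\mathrm{KL}(\mu_e\|\mu_e')=E_Q\{-n_e\ln\ell\}+N\ln\frac{N'}N\le E_Q\{n_e(\ell-1-\ln\ell)\}.$$

The numbers $S(e)$ and $TQ'(e)$ are the means of one $[0,B]$-valued function under $\mu_e$ and $\mu_e'$. Apply Pinsker's inequality and sum over $e$. Because $\ell-1-\ln\ell\ge0$, $\sum_en_e\le H$ and $E_Q\{\ell\}=1$, we obtain

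$$\|S-TQ'\|_Q^2\le\frac{B^2H}2E_Q\{-\ln\ell\}=\frac{B^2H}2E_Q\sum_t\mathrm{KL}\big(\pi_Q(\cdot\mid\rho_t)\,\|\,\pi_{Q'}(\cdot\mid\rho_t)\big).$$

Within one partition, $\pi_{Q'}$ is proportional to $\pi_Q\exp(-\Delta/\tau)$. Averaging over $a\sim\pi_Q$, the divergence there is

$$E\{\Delta/\tau\}+\ln E\{\exp(-\Delta/\tau)\}\le E\{\exp(-\Delta/\tau)-1+\Delta/\tau\}\le\frac{\exp(B/\tau)}{2\tau^2}E\{\Delta^2\}.$$

Thus $\|S-TQ'\|_Q^2\le B^2H\exp(B/\tau)\|\Delta\|_Q^2/(4\tau^2)$. The triangle inequality finishes the proof. ∎

**Theorem 1** *Suppose $\tau\ge B^2\sqrt H$. Then there is a unique equilibrium $Q^*$. If $Q_0\in[0,B]^{\mathcal E}$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, Algorithm 1 converges to $Q^*$ with probability 1. With a suitable constant learning rate, it produces an ε-equilibrium with probability at least $2/3$ after $\mathrm{poly}(H,B,1/\nu,1/\varepsilon)$ episodes.*

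Proof: We have $B/\tau\le1$, $B\sqrt H/\tau\le1-\kappa$ and $\frac12\exp\frac12<\frac56$. So the factor in Lemma 1 is at most $1-1/(6B)$, which gives uniqueness. The iterates stay in the box because $\alpha_nn_e\le1$.

For $Q$ in the box and $\Delta=Q-Q^*$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\langle\Delta,h(Q)\rangle\le\|\Delta\|_Q\|TQ-TQ^*\|_Q-\|\Delta\|_Q^2\le-\frac{\nu}{6B}\|\Delta\|_2^2 .$$

Each update has Euclidean length at most $\alpha_nHB$. Hence

$$E\{\|\Delta_{n+1}\|_2^2\mid\text{past}\}\le\Big(1-\frac{\alpha_n\nu}{3B}\Big)\|\Delta_n\|_2^2+\alpha_n^2H^2B^2 .$$

By the supermartingale theorem of Robbins and Siegmund [14], almost surely $\|\Delta_n\|_2^2$ converges and $\sum\alpha_n\|\Delta_n\|_2^2<\infty$. The limit is therefore zero.

For a constant rate $\alpha$, the same inequality gives

$$E\|\Delta_n\|_2^2\le\Big(1-\frac{\alpha\nu}{3B}\Big)^n|\mathcal E|B^2+\frac{3\alpha H^2B^3}{\nu}.$$

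Also $\sqrt\nu\,\|TQ-Q\|_\infty\le\|TQ-Q\|_Q\le2\|\Delta\|_Q\le2\sqrt H\|\Delta\|_2$. The last claim follows from Markov's inequality. ∎

At lower temperatures, an equilibrium can still be approximated by exhaustive search with importance sampling.

**Theorem 2** *For any $\tau>0$, an ε-equilibrium can be found with probability at least $2/3$ from*

$$\Lambda\cdot\mathrm{poly}\big(H,B,1/\nu,1/\varepsilon,\log(2+1/\tau)\big)$$

*episodes of uniformly random behavior, where $\Lambda=\min\{A_{max}^H,\ \exp(HB^2/(4\tau^2))\}$.*

Proof: Let $Q$ lie in the box, and let $\ell$ be the likelihood ratio of $\pi_Q$ to the uniform policy. Each factor of $\ell$ has conditional second moment $E\{w^2\}/E\{w\}^2$, where $w=\exp(Q(\rho,a)/\tau)$ and $a$ is uniform. This ratio is at most $A_{max}$. Since $1\le w\le b:=\exp(B/\tau)$, we also have $w^2\le(1+b)w-b$. So the ratio is at most

$$\frac{(1+b)^2}{4b}=\cosh^2\frac B{2\tau}\le\exp\frac{B^2}{4\tau^2}.$$

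Therefore $E\{\ell^2\}\le\Lambda$. It follows that $\ell\sum_{t:\,e_t=e}(G_t(Q)-Q(e))$ is an unbiased estimate of $h(Q)(e)$ with variance at most $H^2B^2\Lambda$.

Differentiating the targets and the likelihood shows that $h$ is $(2H+2H^2B/\tau)$-Lipschitz on the box in the maximum norm. Take a grid fine enough that the point nearest an equilibrium has $\|h\|_\infty\le\varepsilon\nu/2$. The logarithm of its size is polynomial in the stated parameters. Using medians of means on one common sample, estimate every coordinate of $h$ at every grid point to within $\varepsilon\nu/4$. The point with the smallest estimated norm has $\|h\|_\infty\le\varepsilon\nu$, so it is an ε-equilibrium. ∎

## 5 Learning Below the Critical Temperature

We now show that the threshold of Theorem 1 and the exponent of Theorem 2 have the right order. Here $\kappa=1$ is allowed. All the POMDPs are finite and the policies are reactive. No observation occurs twice in an episode, so replacing and accumulating traces agree.

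**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Suppose $H\ge C(1+\tau^2)$, and let $\varepsilon=c\min(1,\tau)$. The statements below hold for every $\gamma,\lambda\in[0,1]$, with POMDPs of horizon $H$ that do not depend on $\gamma$ or $\lambda$.*

*(a) There is a POMDP on which Algorithm 1, with $Q_0=0$ and $\alpha_n=\alpha_0(n+1)^{-p}$ for any $p\in(\frac12,1]$, almost surely fails to converge. Its greedy policy switches infinitely often between the optimal reactive policy and a strictly worse one.*

*(b) For fixed rational $\tau$, finding an ε-equilibrium of an explicitly given POMDP is PPAD-hard.*

*(c) Any learner that finds an ε-equilibrium with probability at least $2/3$, however it chooses actions, needs $2^{cH/(1+\tau^2)}$ episodes on some POMDP with two actions and at most $H$ observations.*

We prove (b) and (c) here and (a) in Appendix A. The idea is that an action value is an average over visits, so the environment can shrink it by adding visits that pay nothing. The environment can decide whether to add them by watching the agent's other actions.

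**The construction.** Let $g\ge1$ and $s,\beta_0\in(0,1)$ be rational absolute constants, chosen later, with $gs^2\le1$. Put

$$\beta=\min(\beta_0,1/\tau),\qquad M=\lceil4/(s\beta)^2\rceil=O(1+\tau^2).$$

We describe a POMDP with rewards in $\{0,1\}$, run at temperature $1/\beta$. Multiplying rewards and tables by $\beta\tau\le1$ gives an equivalent problem at temperature $\tau$. Accuracies are then multiplied by $\beta\tau\ge\beta_0\min(1,\tau)$.

The actions are 0 and 1. The observations are divided into *groups* of size $M$. A *gate* has a set of input groups and a disjoint set of output groups. Each group is an output of exactly one gate and an input of at most three. Each episode has a hidden type, drawn with probability proportional to the following weights, whose sum we call $Z$.

- *Solo episodes.* Let $w_i\ge1$ be 4 minus the number of gates with input $i$. Each observation $o$ in group $i$ has a one-step episode of weight $w_i$. It shows $o$ and, for action $a$, pays 1 with probability $\frac12+\frac{2a-1}{4w_i}$.

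- *Gate episodes.* Each gate has an episode of weight 1 that pays nothing. It shows every observation of its input groups in a fixed order. For each input group $i$, it uses the actions $a_o$ taken to form
$$Y_i=\frac4{\beta M}\sum_{o\in i}\Big(a_o-\frac12\Big).$$
It then draws a hidden bit $\xi_i$ that equals 1 with probability $u(Y_i)$, where $u(y)$ is $\frac12+g(y-\frac19)$ clipped to $[0,1]$. Finally, it chooses a subset of its output groups by a random rule that depends only on the bits, and shows all their observations in a fixed order.

Under a Gibbs policy we may draw all the actions $a_o$ independently in advance. Let $D_o=Q(o,1)-Q(o,0)$ and $X_i=E_Q\{u(Y_i)\}$. The bits of a gate are independent with means $X_i$. Let $U_i$ be the probability that an episode of the gate with output $i$ shows that group.

Since $E\{a_o-\frac12\}=\frac12\tanh(\beta D_o/2)$, whenever all $|D_o|\le1$ we have

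$$\Big|E\{Y_i\}-\frac1M\sum_{o\in i}D_o\Big|\le\beta^2,\qquad\mathrm{Var}\,Y_i\le\frac4{\beta^2M}\le s^2.\tag{1}$$

An observation $o$ in group $i$ is shown with probability $(4+U_i)/Z$. Define

$$W_o(a)=(4+U_i)\big(TQ(o,a)-Q(o,a)\big),$$

so that $h(Q)(o,a)=\pi_Q(a\mid o)W_o(a)/Z$. Whether $o$ is shown is independent of $a_o$. So $W_o(a)$ is the weighted sum, over episode types, of

$$E\{\mathbf 1[o\text{ is shown}]\,(G-Q(o,a))\mid a_o=a\},$$

where $G$ is the target at $o$. Rewards occur only on the last step, so $|G|\le\max(1,\|Q\|_\infty)$. Solo episodes supply at least one fifth of the expected visits to each pair.

**Lemma 2** *If $\|Q\|_\infty\le2$, then for each $o$ in group $i$,*

$$W_o(1)-W_o(0)=\tfrac12-(4+U_i)D_o+I_o,\qquad|I_o|\le12\beta .$$

Proof: The terms $-Q(o,a)$ contribute $-(4+U_i)D_o$, and the solo rewards contribute $\frac12$. When $o$ is shown as an output, its target does not depend on $a_o$. When it is shown as an input, its target depends on $a_o$ only through $\xi_i$. Each gate with input $i$ therefore contributes

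$$E\big\{\big(u(Y_i^1)-u(Y_i^0)\big)(\bar G^1-\bar G^0)\big\}\tag{2}$$

to $I_o$. Here $Y_i^a$ is $Y_i$ with $a_o$ set to $a$, and $\bar G^b$ is the mean target given the other actions and $\xi_i=b$. The first factor is at most $4g/(\beta M)\le gs^2\beta\le\beta$. The second has magnitude at most 4, and there are at most three such gates. ∎

Thus each group behaves as an inverter with a sharp threshold.

**Lemma 3** *Let $\eta\le\frac14$ be a positive rational. Choose $g=50/\eta$, $s^2\le\eta^3/10^4$ and $\beta_0\le\eta/3000$. At any $(\eta/3000)$-equilibrium,*

$$U_i\le\tfrac12-\eta\ \Rightarrow\ X_i\ge1-\eta,\qquad\quad U_i\ge\tfrac12+\eta\ \Rightarrow\ X_i\le\eta .$$

Proof: Let $\varepsilon'=\eta/3000$. If $\|Q\|_\infty\ge1$, the solo visits give $\|Q\|_\infty\le\varepsilon'+\frac15+\frac45\|Q\|_\infty$. So $\|Q\|_\infty\le2$ in all cases. Lemma 2 yields

$$\Big|D_o-\frac1{2(4+U_i)}\Big|\le2\varepsilon'+3\beta,\qquad\text{where}\quad\frac1{2(4+U_i)}=\frac19+\frac{1/2-U_i}{9(4+U_i)}.$$

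Suppose $U_i\le\frac12-\eta$. By (1),

$$E\{Y_i\}-\tfrac19\ge\eta/45-2\varepsilon'-4\beta\ge\eta/50.$$

We have $u(Y_i)=1$ unless $Y_i-\frac19<\eta/100$. By Chebyshev's inequality, that exception has probability at most $10^4s^2/\eta^2\le\eta$. The other case is symmetric. ∎

We use two theorems of Rubinstein about games in which each player has two actions and payoffs in $[0,1]$. A mixed strategy profile is a $\delta$-Nash equilibrium if no player can gain more than $\delta$ by deviating. There is a rational constant $\delta\in(0,1)$ such that:

- **(R1)** Finding a $\delta$-Nash equilibrium is PPAD-hard when the players form a graph of degree 3 and each payoff depends only on the player and its neighbors [16].
- **(R2)** Any randomized algorithm that finds a $\delta$-Nash equilibrium of every $d$-player game with probability at least $2/3$ needs $2^{\Omega(d)}$ queries to the payoffs of pure profiles [15].

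Proof of Theorem 3(b,c): Take $\eta=\delta/4$ and the constants of Lemma 3. Given a game with payoffs $v_i$, let

$$\Gamma_i(\xi)=v_i(1,\xi_{-i})-v_i(0,\xi_{-i})\in[-1,1].$$

Make two groups, $i$ and $i'$, for each player. A payoff gate reads the unprimed groups on which $\Gamma_i$ depends, and shows group $i'$ with probability $(1+\Gamma_i(\xi))/2$. A second gate reads $i'$, and shows group $i$ exactly when $\xi_{i'}=1$.

Consider an $(\eta/3000)$-equilibrium, and let player $i$ choose action 1 with probability $X_i$. Write $\bar\Gamma_i$ for the mean of $\Gamma_i$ under this profile. Then

$$U_{i'}=(1+\bar\Gamma_i)/2,\qquad U_i=X_{i'}.$$

If $\bar\Gamma_i\ge2\eta$, Lemma 3 gives $X_{i'}\le\eta\le\frac12-\eta$, and then $X_i\ge1-\eta$. Symmetrically, $\bar\Gamma_i\le-2\eta$ gives $X_i\le\eta$. In these cases a deviation gains at most $\eta$. In the remaining case it gains less than $2\eta$. So the profile is a $(\delta/2)$-Nash equilibrium. It is determined by $Q$ without reference to the payoffs.

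For (b), apply this to the games of (R1). The horizon is at most $4M$. The hidden state records the episode type, a position, a count and at most three bits, so the POMDP has polynomial size. Each $X_i$ can be computed to any constant accuracy in polynomial time. Because the degree is bounded, this suffices to give a $\delta$-Nash equilibrium.

For (c), let $d=\lfloor H/(2M)\rfloor$, and merge the payoff gates into one gate that reads all $d$ unprimed groups. There are $2dM\le H$ observations, each shown at most once. Whatever the learner does, an episode can be simulated with at most $2d$ payoff queries. By (R2), the learner needs $2^{\Omega(d)}/(2d)$ episodes. Taking $C$ large and $c$ small gives both statements. ∎

These POMDPs have no rare observations: each of the $k$ observations is shown with probability $\Theta(1/k)$ under every policy. For fixed $B$ and $\tau\ge1$, the examples in (c) therefore have $1/\nu=O(H)$, and Theorem 2 matches their exponent up to a constant factor.

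Lemmas 2 and 3 use only that the target at a gate step is bounded by $\max(1,\|Q\|_\infty)$ and is determined by the later steps. Hence (b) and (c) also hold for the equilibria of Q-learning with Gibbs selection.

Action 1 is optimal everywhere in these examples, so the difficulty lies in making the values agree with the behavior. Appendix B shows that, under discounting, even finding a policy that is nearly greedy for its own values is hard, whatever the selection rule.

## 6 Conclusion

For Monte Carlo control, and for Sarsa(λ) at any fixed discount rate below 1, the temperature that guarantees convergence on all POMDPs of horizon $H$ is $\Theta(\sqrt H)$. Above it, the equilibrium is unique and the ordinary algorithm finds it. Below it, equilibria still exist, but the algorithm can cycle and approximating an equilibrium is PPAD-hard. At the critical temperature each action probability is within $O(1/\sqrt H)$ of uniform. Thus Gibbs selection gives a general convergence guarantee only when behavior is almost random.

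We have not found the leading constant of the threshold. The case $\gamma=1$, $\lambda<1$ is covered by our lower bounds but not by our upper bounds.

## Appendix A: Non-Convergence of Gibbs Sarsa(λ)

We prove Theorem 3(a). Use the construction of Section 5 with $g=162$ and three groups, indexed modulo 3. Gate $i$ reads group $i-1$ and shows group $i$ exactly when the bit is 1, so $U_i=X_{i-1}$.

Add one observation $z$, which we say is *attached* to group 1. Every other observation is attached to its own group. The action at $z$ does not enter $Y_1$.

- Whenever gate 1 shows group 1, it then shows $z$ and pays 1 with probability $\frac12-\frac{2a_z-1}{18}$.
- There is a solo episode for $z$, of weight 4, which pays 1 with probability $\frac12+\frac{2a_z-1}{144}$.

The horizon is $2M+1$. Rewards still occur only on the last step, so the proof of Lemma 2 is unchanged. Both $T$ and Algorithm 1 preserve the box $[0,1]^{\mathcal E}$, and we work in this box.

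The plan is to show that the greedy action at $z$ can settle only if the table converges to one particular equilibrium, and that this equilibrium is unstable. All norms are maximum norms. Constants in $O(\cdot)$ are absolute, and in particular do not depend on $M$, $\gamma$ or $\lambda$. We choose a small $\zeta>0$, then $s$ small relative to $\zeta$, and then $\beta_0$ small relative to $s^2$.

**The mean dynamics.** Use the coordinates $q_o=Q(o,0)$ for all $o$, together with $y_o=D_o-\frac19$ for $o\ne z$ and $y_z=D_z$. The policy depends only on $y$. Let $x_i$ be the mean of $y_o$ over the $M$ members of group $i$.

Consider the equation $\dot Q=2Zh(Q)$. By Lemma 2, and by direct calculation for $z$ with $I_z=0$, every $o$ attached to group $i$ satisfies

$$\dot y_o=-(4+U_i)y_o-\tfrac19\big(U_i-\tfrac12\big)+R_o,\tag{3}$$

where

$$R_o=I_o+\tanh(\beta D_o/2)\big(W_o(1)+W_o(0)\big).$$

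We need bounds on $R_o$ and its derivative. An episode type involves at most $2M+1$ actions. Let $\Phi$ be a function of these actions with $|\Phi|\le b$, and let $p_o=\pi_Q(1\mid o)$. The derivative of $E\{\Phi\}$ with respect to $y$, in the direction $v$, has magnitude

$$\Big|E\Big\{\Phi\,\beta\sum_o(a_o-p_o)v_o\Big\}\Big|\le\tfrac12b\beta\sqrt{2M+1}\,\|v\|=O(b/s)\|v\|.\tag{4}$$

For a fixed trajectory, each target is affine in $Q$, with nonnegative coefficients summing to at most 1. So $W_o(a)$ is $O(1)$ and is $O(1/s)$-Lipschitz. Applying the same facts to (2) shows that $I_o$ is $O(\beta)$ and is $O(\beta/s)$-Lipschitz. These last two bounds therefore hold for $R_o$ as well.

By an *orbit* we mean a solution that is defined, and lies in the box, for all real times.

**Step 1: an orbit on which $y_z$ does not take both signs satisfies $\|y\|<\zeta$.** We use the following consequence of variation of constants. Suppose $v$ is bounded on $\mathbb R$ and $\dot v=-a(t)v+f(t)$, with $a\ge4$. Then, for $b\ge0$, $f\le b$ implies $v\le b/4$, and $f\ge-b$ implies $v\ge-b/4$.

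Subtracting two copies of (3) shows that coordinates of $y$ attached to the same group differ by $O(\beta)$. By (1),

$$U_i-\tfrac12=\phi(x_{i-1})+O(s+\beta),$$

where $\phi(x)$ is $gx$ clipped to $[-\frac12,\frac12]$. Hence

$$\dot x_i=-(4+U_i)x_i-\tfrac19\phi(x_{i-1})+O(s+\beta).$$

Suppose $y_z\ge0$ at all times. Then $x_1\ge-O(\beta)$. Going around the ring gives, in turn,

$$x_2\le O(s+\beta),\qquad x_3\ge-O(s+\beta),\qquad x_1\le O(s+\beta).$$

Two more steps give the opposite bounds on $x_2$ and $x_3$. Thus $\|y\|=O(s+\beta)<\zeta$. The case $y_z\le0$ is symmetric.

**Step 2: at most one orbit stays in the convex region $\|y\|\le\zeta$.** For $o$ in group $i-1$,

$$\frac{\partial U_i}{\partial y_o}=\beta p_o(1-p_o)\,E\{u(Y_{i-1}^1)-u(Y_{i-1}^0)\}.$$

In this region, (1) and Chebyshev's inequality put both arguments of $u$ in its linear part with probability $1-O(s^2)$. The arguments differ by $4/(\beta M)$, and $4p_o(1-p_o)=1-O(\beta^2)$. So

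$$\frac{\partial U_i}{\partial y_o}=\frac gM\big(1-O(s^2+\beta^2)\big),\qquad U_i-\tfrac12=O(\zeta+s+\beta).$$

We may therefore write (3) as

$$\dot y=Ly+\psi(y)+R,\qquad(Ly)_o=-\tfrac92y_o-18x_{i-1},$$

where $\psi$ is $O(\zeta+s+\beta)$-Lipschitz.

On vectors with $x_1=x_2=x_3=0$, the operator $L$ is multiplication by $-\frac92$. On vectors that are constant over the observations attached to each group, its eigenvalues are $-\frac92-18\omega$ with $\omega^3=1$. These are

$$-\tfrac{45}2\qquad\text{and}\qquad\tfrac92\pm9\sqrt3\,\mathrm i .$$

The four spectral projections have norms at most $2,1,1,1$, and each eigenvalue has real part of magnitude at least $\frac92$. Integrate the stable components from the past and the unstable ones from the future. This shows that any solution of $\dot v=Lv+f$ that is bounded on $\mathbb R$ satisfies $\sup\|v\|\le2\sup\|f\|$.

Now take two orbits in the region. Let $\delta y$ and $\delta q$ be their differences, and let $d_y$ and $d_q$ be the suprema of the norms of these differences. We have shown that

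$$d_y\le O(\zeta+s+\beta)\,d_y+O(\beta/s)\,(d_y+d_q).\tag{5}$$

Next, $\dot q_o=2(1-p_o)W_o(0)$. Compare the two orbits by changing first the table and then the policy, using (4) for the second change. This gives

$$\frac{d}{dt}\delta q_o=b_o(t)\big[(K(t)\,\delta q)_o-\delta q_o\big]+O(d_y/s).$$

Here $b_o=2(1-p_o)(4+U_i)\ge2$. The matrix $K$ is nonnegative, and its row sums are at most $\frac45$ because solo targets do not depend on $Q$. Variation of constants yields

$$d_q\le\tfrac45d_q+O(d_y/s).\tag{6}$$

Together, (5) and (6) give $d_y\le O(\zeta+s+\beta/s^2)\,d_y$. Our choice of constants makes the factor less than 1, so $d_y=d_q=0$.

Brouwer's theorem gives an equilibrium $Q^*$ in the box, and a constant orbit satisfies the hypothesis of Step 1. So Steps 1 and 2 show that *the constant orbit $Q^*$ is the only orbit on which $y_z$ does not take both signs.*

**Step 3: $Q^*$ is linearly unstable.** Solo rewards have means in $[\frac14,\frac34]$, so $Q^*$ lies in the interior of the box. By Step 1 it also has $\|y\|<\zeta$. In the coordinates $(y,q)$, its Jacobian is the member $J_1$ of the family

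$$J_\theta=\begin{pmatrix}L+\theta A_1&\theta A_2\\A_3&\mathrm{diag}(b)(K-I)\end{pmatrix},\qquad0\le\theta\le1,$$

where

$$\|A_1\|=O(\zeta+s+\beta/s),\qquad\|A_2\|=O(\beta/s),\qquad\|A_3\|=O(1/s).$$

An eigenvalue of $J_\theta$ on the imaginary axis would give a nonzero bounded complex solution of $\dot v=J_\theta v$. Such a solution obeys (5) and (6), so none exists. The number of eigenvalues with positive real part is therefore independent of $\theta$. The matrix $J_0$ is block triangular and inherits two such eigenvalues from $L$. Hence $J_1$ has at least two.

**Step 4: the stochastic algorithm.** Write

$$Q_{n+1}=Q_n+\alpha_n\big(h(Q_n)+\chi_{n+1}\big).$$

The iterates are bounded, $h$ is smooth, the $\chi_n$ are bounded martingale differences, and $\alpha_n$ has order $n^{-p}$ with $\frac12<p\le1$. Two standard results apply under these conditions.

1. Almost surely, the set of limit points is invariant: each of its points lies on an orbit contained in the set [2, Sections 4 and 5].
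2. Suppose $E\{\langle\chi_{n+1},v\rangle^+\mid\text{past}\}$ is bounded below by a positive constant, uniformly over Euclidean unit vectors $v$. Then convergence to a given linearly unstable zero of $h$ has probability zero [9, Theorem 1].

To check the condition in the second result, choose $e$ with $|v(e)|\ge|\mathcal E|^{-1/2}$. The two solo outcomes at $e$, with rewards 0 and 1, each have probability at least $1/(16Z)$. Their values of $\langle\chi_{n+1},v\rangle$ differ by $|v(e)|$. Since this variable has mean zero, its positive part has mean at least $|v(e)|/(32Z)$.

If $\liminf y_z\ge0$ or $\limsup y_z\le0$, the first result and Steps 1 and 2 force $Q_n\to Q^*$. By the second result and Step 3, this has probability zero. So, almost surely,

$$\liminf_n\big(Q_n(z,1)-Q_n(z,0)\big)<0<\limsup_n\big(Q_n(z,1)-Q_n(z,0)\big).$$

Finally, for $o\ne z$ we have $\dot D_o=\frac12-(4+U_i)D_o+O(\beta)$. So $D_o\ge\frac1{10}-O(\beta)>0$ on every orbit, and action 1 is eventually greedy at all these observations. That choice maximizes their solo rewards and makes gate 1 reach $z$ with certainty, so it is optimal. Given that choice, action 0 at $z$ is better than action 1 by $(\frac19-\frac1{18})/Z>0$. The greedy policy therefore switches forever between the optimal reactive policy and a strictly worse one. ∎

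## Appendix B: Hardness for Other Selection Rules

For a reactive policy $\pi$ with full support, let $T_\pi Q(e)$ be the average of $G_t(Q)$ over visits to $e$ under $\pi$. Call the pair $(\pi,Q)$ *ε-stable* if $\|T_\pi Q-Q\|_\infty\le\varepsilon$ and, at every observation,

$$\sum_a\pi(a\mid o)Q(o,a)\ge\max_aQ(o,a)-\varepsilon.$$

No other relation between $\pi$ and $Q$ is required.

**Theorem 4** *Fix $\gamma<1$, and let $\varepsilon=(1-\gamma)\delta/8$, with $\delta$ as in (R2). For every $\lambda$, finding an ε-stable pair with probability at least $2/3$ requires $2^{\Omega(d)}$ episodes on some POMDP with $d+1$ observations and horizon $2d+O_\gamma(1)$.*

Proof: Take a $d$-player game, and choose a positive integer $b$ with $\gamma^b\le2\varepsilon$. An episode has three phases:

1. It shows observations $1,\ldots,d$ and records the actions as a profile $\xi$.
2. It shows a one-action observation $b$ times.
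3. It shows $1,\ldots,d$ again, and pays $(1-\gamma)v_i(a,\xi_{-i})$ for action $a$ at observation $i$.

All other rewards are zero. An episode can be simulated with $d$ payoff queries.

Under a reactive policy, no action affects later observations or actions. The second action at $i$ affects only its immediate reward. The first affects only rewards more than $b$ steps later, so it changes its own mean target by at most $\gamma^b$. Half the expected visits are of each kind. For an ε-stable pair, it follows that

$$\Big|Q(i,1)-Q(i,0)-\frac{1-\gamma}2\bar\Gamma_i\Big|\le2\varepsilon+\frac{\gamma^b}2\le3\varepsilon ,$$

where $\bar\Gamma_i$ is the mean of $\Gamma_i$ under $\pi$. Since $\pi$ is within $\varepsilon$ of greedy, no player can gain more than $8\varepsilon/(1-\gamma)=\delta$ by deviating. The claim follows from (R2). ∎

### Discussion

Theorem 4 separates the usual action values from those of Perkins. Under his definition, switching to an action whose value is higher by $\varepsilon$ raises the policy's value by $\varepsilon$ times the probability of the partition. When every partition occurs in every episode, as here, at most $1/\varepsilon$ such switches are possible. Under the usual discounted definition, finding a nearly greedy policy can take exponentially many episodes. Nota and Thomas [8] showed that the same discounting convention keeps the common policy gradient update from being a gradient.

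The example of Appendix A differs from that of [11] in that an equilibrium exists, so the proof must show that learning avoids it. It shares the property of working for all $\lambda$ at once. It does depend on the temperature, and the gap in value between its two greedy policies is small. Its ring of three inverters is the familiar oscillator of [4]. Benaïm and Hirsch [3] used an unstable equilibrium of a three-player game in a similar way for stochastic fictitious play. A contrast between contraction conditions and PPAD-hardness also appears for mean-field games in [18].

Among earlier negative results for smooth exploration, Asadi and Littman [1] found multiple Boltzmann fixed points in an MDP and observed unstable Sarsa estimates in simulation. Fairbank and Alonso [5] demonstrated divergence with function approximation and Gaussian exploration. Young and Sutton [19] exhibited oscillation and poor limits under state aggregation. To our knowledge, the threshold $\sqrt H$, the almost sure counterexample for all $\lambda$ under Gibbs selection, and the lower bounds against arbitrary learners are new.
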